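# A Simpler Derivation of Complete Cross-Validation for Nearest Neighbor Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Mullin and Sukthankar (2000) showed that the accuracy of a nearest neighbor classifier can be averaged exactly, in polynomial time, over all test/train splits of a given size, provided that the order of the neighbors does not depend on the split. Their result covers six variants: 1-nearest-neighbor (plain, with a loss function, and stratified), two-class $K$-nearest-neighbor with odd $K$ (plain and stratified), and unstratified rank-scoring. We derive all six from two short identities. A running product handles the first three. The other three reduce to one sum over inversions of the neighbor list, with weights that can be shared among the test items. For $N$ items, every variant then takes $O(N^2\log N)$ unit-cost operations. This removes the dependence of the original bounds on $K$, on the rank cutoff and on the number of classes.

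## 1. Introduction

A cross-validation estimate depends on how the data happened to be split. *Complete cross-validation* (CCV) removes this dependence by averaging over every permissible split (Kohavi, 1995). There are usually exponentially many splits, but Mullin and Sukthankar (2000) computed the average efficiently for six nearest neighbor variants.

Their method fixes a test item and counts the training sets that classify it correctly. For $K$-nearest-neighbor ($K$-NN), they group these sets by the position of the $K$-th training neighbor and by the tally of the vote, with a correction for that neighbor's own label. Stratification and rank-scoring call for further counts. Celisse and Mary-Huard (2011; see also 2018, Section 2.1) treat unstratified two-class $K$-NN in probabilistic terms. They too condition on the $K$-th neighbor and distinguish its two possible labels, and they obtain a hypergeometric tail for each position. Steele (2009) gives related formulas for bagging. Recent data valuation algorithms also group training sets by their $K$-th neighbor, and save time through partial sums and shared tables (Zhang et al., 2026; Lyu & Peng, 2026).

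This paper groups the training sets differently. A vote is decided by which side first collects enough supporters, so it can be read from the order of just two training items, one from each side. If each of the two is identified by its rank *within its own side*, the number of training sets that select the pair does not depend on how the sides are interleaved. One count then covers $K$-NN, stratified $K$-NN and rank-scoring, with no sum over vote tallies and no cases for the label of the last voter. The remaining variants follow from a one-line recurrence that is the same with or without stratification.

Several ingredients are old. The reduction to a single test item is that of Mullin and Sukthankar. The recurrence uses the sequential sampling rule of Fan et al. (1962). Viewing a majority vote as a race goes back to the problem of points of Pascal and Fermat, and its nearest neighbor form appears in Fukunaga (1990). Our contribution is the resulting proof, and in particular Equation 4, which we have not found in earlier work.

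Section 2 states and proves the theorem. Section 3 gives the accompanying facts on bias and variance, Section 4 works through an example, and Section 5 concludes.

## 2. Expectation of Empirical Loss

The labeled data set $S$ is divided into nonempty *strata*. In the unstratified case, $S$ is the only stratum. In the stratified case, the strata are the classes. We use the following notation:

| Symbol | Meaning |
|---|---|
| $N$, $N_s$ | Sizes of $S$ and of stratum $s$ |
| $C$ | Number of classes |
| $\alpha_s$ | Training quota of stratum $s$, with $0\le\alpha_s\le N_s$ |
| $\alpha$ | Training set size $\sum_s\alpha_s$, with $1\le\alpha<N$ |
| $\mathcal T$ | The $\prod_s\binom{N_s}{\alpha_s}$ subsets of $S$ that meet every quota exactly |
| $\ell(x,T)$ | Loss on $x$ of the classifier trained on $T$ |

We set $\binom nr=0$ unless $0\le r\le n$.

As in the original paper, each $x\in S$ orders the other items by decreasing similarity as $x_1,\dots,x_{N-1}$. This order, including the breaking of ties, must not depend on $T$. Also as in that paper, arithmetic operations, comparisons, and evaluations of the similarity or of the loss function have unit cost.

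The six variants are listed below. A 1-NN classifier incurs a loss $L(x,x_i)$ when $x_i$ is the training item nearest to $x$. A $K$-NN classifier takes a majority vote, where $K\le\alpha$ is odd. Rank-scoring succeeds when some item among the $R$ nearest training items has the label of $x$. For Classifiers 4–6, the loss may be any function of $x$ and of success or failure. Accuracy is a special case throughout.

| Classifier | Rule | Stratified | Original bound |
|---|---|---|---|
| 1 | 1-NN, accuracy | no | $O(N^2\log N)$ |
| 2 | 1-NN, arbitrary $L$ | no | $O(N^2\log N)$ |
| 3 | 1-NN, arbitrary $L$ | yes | $O(N^2(C+\log N))$ |
| 4 | $K$-NN, two classes | no | $O(N^2(K+\log N))$ |
| 5 | $K$-NN, two classes | yes | $O(N^2(K+\log N))$ |
| 6 | Rank-scoring, any $C$ | no | $O(N^2(R+\log N))$ |

With $T$ uniform on $\mathcal T$, the quantity to be computed is

$$\mathrm{CCV}=E\Big[\frac1{N-\alpha}\sum_{x\notin T}\ell(x,T)\Big].$$

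**Theorem.** *Under the assumptions above, CCV can be computed exactly in $O(N^2\log N)$ operations for each of Classifiers 1–6. For Classifiers 1 and 2, $O(N^2\log(N-\alpha+1))$ operations suffice.*

The second statement is Mullin and Sukthankar's refinement for small test sets. To prove the theorem, put $\ell(x,T)=0$ when $x\in T$. Linearity of expectation gives

$$\mathrm{CCV}=\frac1{N-\alpha}\sum_{x\in S}e_x,\qquad e_x=E[\ell(x,T)].\tag{1}$$

Sorting all $N$ neighbor lists costs $O(N^2\log N)$. It therefore suffices to find each $e_x$ from its sorted list in $O(N)$ operations, after $O(N^2)$ operations of shared preparation.

### 2.1 Classifiers 1–3: 1-Nearest-Neighbor

Put $x_0=x$ at the head of the list. Let $p_i$ be the probability that $T$ avoids all of $x_0,\dots,x_i$, with $p_{-1}=1$. Let $s(i)$ be the stratum of $x_i$, and let $r_i$ be the number of its members among $x_i,\dots,x_{N-1}$.

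Given that $T$ avoids $x_0,\dots,x_{i-1}$, it contains exactly $\alpha_{s(i)}$ of these $r_i$ members, and by symmetry each is equally likely to be included. Hence

$$p_i=p_{i-1}\Big(1-\frac{\alpha_{s(i)}}{r_i}\Big).\tag{2}$$

If $p_{i-1}=0$, this holds because both sides vanish. Now $x$ is a test item with nearest training neighbor $x_i$ exactly when $T$ avoids $x_0,\dots,x_{i-1}$ but contains $x_i$. So

$$e_x=\sum_{i=1}^{N-1}(p_{i-1}-p_i)\,L(x,x_i).\tag{3}$$

#### 2.1.1 Complexity Analysis

One pass down the list evaluates Equations 2 and 3 in $O(N)$ operations, with a decreasing counter for each stratum supplying $r_i$. Without stratification, $r_i=N-i$, so $p_{N-\alpha}=0$ and only the $N-\alpha$ nearest items matter. A heap of that size finds and sorts them in $O(N\log(N-\alpha+1))$ operations. This proves both statements of the theorem for 1-NN.

Although the proof does not need them, the original closed forms follow at once. If $f_i(s)$ members of stratum $s$ come after $x_i$, then $|\mathcal T|\,p_i=\prod_s\binom{f_i(s)}{\alpha_s}$. Pascal's rule gives

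$$|\mathcal T|\,(p_{i-1}-p_i)=\binom{f_i(s(i))}{\alpha_{s(i)}-1}\prod_{s\ne s(i)}\binom{f_i(s)}{\alpha_s},$$

which is $\binom{N-i-1}{\alpha-1}$ for a single stratum. These are the coefficients in Equations 4, 6 and 8 of Mullin and Sukthankar.

### 2.2 Classifiers 4–6: K-Nearest-Neighbor and Rank-Scoring

Call an item other than $x$ a *friend* if it has the label of $x$, and a *foe* otherwise. List the friends as $y_1,\dots,y_F$ and the foes as $z_1,\dots,z_G$, nearest first.

All three classifiers follow the same rule: *succeed if at least $a$ of the $a+b-1$ nearest training items are friends.* (If $T$ has fewer items, all of them are used.) For $K$-NN, $a=b=(K+1)/2$. For rank-scoring, $a=1$ and $b=R$.

We may take the loss to be 0 on success and 1 on failure. Losses $\lambda_0$ and $\lambda_1$ instead would replace $e_x$ by $\lambda_0p_0+(\lambda_1-\lambda_0)e_x$, where $p_0=\Pr(x\notin T)$ is given by Equation 2.

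Consider the training sets that omit $x$. Those with fewer than $a$ friends all fail; let $Z$ be their number. In any other set, let $y_i$ be the $a$-th training friend. It falls outside the $a+b-1$ nearest training items exactly when at least $b$ training foes precede it. Thus *the set fails exactly when it has a $b$-th training foe $z_j$, and $z_j$ precedes $y_i$.*

A set with $a$-th friend $y_i$ and $b$-th foe $z_j$ consists of these two items, $a-1$ friends before $y_i$, $b-1$ foes before $z_j$, and a remainder. Let $M(i,j)$ be the number of ways to choose the remainder, which must fill the quotas from the friends after $y_i$ and the foes after $z_j$. Counting the failing sets gives

$$|\mathcal T|\,e_x=Z+\sum_{(i,j):\ z_j\text{ precedes }y_i}w(i,j),\qquad w(i,j)=\binom{i-1}{a-1}\binom{j-1}{b-1}M(i,j).\tag{4}$$

The values of $M$ and $Z$ can be read from their definitions. Without stratification,

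$$M(i,j)=\binom{N-1-i-j}{\alpha-a-b},\qquad Z=\sum_{u=0}^{a-1}\binom Fu\binom G{\alpha-u}.$$

With two stratified classes, where the class of $x$ has quota $\beta$ and the other has quota $\gamma$,

$$M(i,j)=\binom{F-i}{\beta-a}\binom{G-j}{\gamma-b},\qquad Z=\mathbf 1[\beta<a]\binom F\beta\binom G\gamma.$$

The sum in Equation 4 is a weighted form of the inversion count of Mann and Whitney (1947).

#### 2.2.1 Complexity Analysis

Without stratification, $w$ does not depend on $x$. With stratification, it depends only on which of the two classes contains $x$. Once the factorials up to $N!$ are stored, each binomial coefficient costs $O(1)$. We can therefore build the one or two tables of running sums

$$W(i,m)=\sum_{j=1}^{m}w(i,j),\qquad 1\le i<N,\quad 0\le m<N,$$

in $O(N^2)$ operations. If $m_i$ foes precede $y_i$, Equation 4 becomes

$$|\mathcal T|\,e_x=Z+\sum_{i=1}^{F}W(i,m_i).\tag{5}$$

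One pass down the list finds all the $m_i$, and $Z$ has at most $N$ terms, so each $e_x$ costs $O(N)$. This completes the proof of the theorem. ∎

The tables hold $O(N^2)$ numbers. The original time bounds can also be met while storing only $O(N)$. In the stratified case, $W(i,m)$ is a function of $i$ times a function of $m$, so two arrays per class replace the table at no cost in time. In the unstratified case, $W(i,m_i)$ counts the sets with $a$-th friend $y_i$ that contain at least $b$ of the first $m_i$ foes. Counting the complement gives

$$W(i,m_i)=\binom{i-1}{a-1}\left[\binom{N-1-i}{\alpha-a}-\sum_{v=0}^{b-1}\binom{m_i}{v}\binom{N-1-i-m_i}{\alpha-a-v}\right].$$

Evaluating this on demand takes $O(N^2(b+\log N))$ operations in all, where $b\le K$ or $b=R$.

## 3. Statistical Analysis

Mullin and Sukthankar also compare the bias and variance of CCV with those of the usual estimates. We include their standard conditioning argument for completeness.

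Let $V$ be the average of the empirical losses from training sets $T_1,\dots,T_k$. Suppose that, given $S$, each $T_t$ is uniform on $\mathcal T$; the sets need not be independent. This covers repeated subsampling. It also covers $k$-fold cross-validation in which each stratum is divided uniformly at random into $k$ equal parts. In that case $\alpha_s=N_s(1-1/k)$, and the complement of each fold is uniform on $\mathcal T$ by symmetry.

By linearity, $E[V\mid S]=\mathrm{CCV}$. The theorem therefore also computes the average of $k$-fold cross-validation over all such divisions. If $S$ is random and $V$ has a finite second moment, then

$$E[V]=E[\mathrm{CCV}],\qquad \mathrm{Var}(V)=\mathrm{Var}(\mathrm{CCV})+E[\mathrm{Var}(V\mid S)].$$

So CCV has the same bias as $V$, and its variance is no larger.

## 4. A Worked Example

Take unstratified 3-NN with $N=7$ and $\alpha=4$, and suppose that the neighbor list of $x$ is

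$$y_1\ \ z_1\ \ z_2\ \ y_2\ \ z_3\ \ y_3.$$

Here $a=b=2$ and $M(i,j)=1$ for all $i,j\le3$, so $w(i,j)=(i-1)(j-1)$. The inversions with nonzero weight are $(2,2)$, $(3,2)$ and $(3,3)$, with weights 1, 2 and 4. Also $Z=\binom31\binom33=3$. Equation 4 gives 10 failures among the $\binom64=15$ training sets that omit $x$.

Direct enumeration agrees. Written by list position, the five successful sets are $\{1,2,4,5\}$, $\{1,2,4,6\}$, $\{1,3,4,5\}$, $\{1,3,4,6\}$ and $\{1,4,5,6\}$.

## 5. Conclusion

Equations 3 and 4 replace the five counts of the original derivation, and each is evaluated in one pass down the neighbor list. For unstratified 1-NN alone, the original argument is already only a few lines long, and we claim no saving there or in Section 3. The saving is in the rest of the theorem. Stratified 1-NN needs no additional argument, majority voting and rank-scoring are the same count, and that count has weights that are independent of the neighbor order. The same changes remove $C$, $K$ and $R$ from the operation counts. Like the original result, ours treats majority voting only for two classes, and it does not apply when the neighbor order depends on the training set.

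## References

Celisse, A., & Mary-Huard, T. (2011). Exact cross-validation for kNN: Application to passive and active learning in classification. *Journal de la Société Française de Statistique*, *152*(3), 83–97.

Celisse, A., & Mary-Huard, T. (2018). Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier. *Journal of Machine Learning Research*, *19*(58), 1–54.

Fan, C., Muller, M., & Rezucha, I. (1962). Development of sampling plans by using sequential (item by item) selection techniques and digital computers. *Journal of the American Statistical Association*, *57*, 387–402.

Fukunaga, K. (1990). *Introduction to statistical pattern recognition* (2nd ed.). Academic Press.

Kohavi, R. (1995). A study of cross-validation and bootstrap for accuracy estimation and model selection. *Proceedings of the International Joint Conference on Artificial Intelligence* (pp. 1137–1143).

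Lyu, Z., & Peng, L. (2026). Exact and certified data Shapley for weighted nearest neighbor regression. arXiv:2607.11956.

Mann, H., & Whitney, D. (1947). On a test of whether one of two random variables is stochastically larger than the other. *Annals of Mathematical Statistics*, *18*, 50–60.

Mullin, M., & Sukthankar, R. (2000). Complete cross-validation for nearest neighbor classifiers. *Proceedings of the International Conference on Machine Learning* (pp. 639–646).

Steele, B. (2009). Exact bootstrap k-nearest neighbor learners. *Machine Learning*, *74*, 235–255.

Zhang, G., Oettershagen, L., Wang, L., & Gionis, A. (2026). Efficient Banzhaf-based data valuation for k-nearest neighbors classification. arXiv:2605.21033.
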